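\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Clin}{\mathcal{C}^{\mathrm{lin}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\op}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

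\title{{\bf Finite-dimensional realization of infinite-dimensional reservoirs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The recurrent Barron functionals of Gonon, Grigoryeva, and Ortega are defined by state equations on infinite-dimensional sequence spaces. It is determined here when the infinite dimension is really needed. For stable linear state equations and ReLU readouts, all these functionals have exact finite-dimensional realizations of the same kind if and only if the inputs take finitely many values. In that case a single reservoir realizes all functionals with a given forgetting rate $\lambda$, and a large randomly generated linear reservoir with spectral radius in $(\sqrt\lambda,1)$ does so with high probability. For inputs in $\{0,\ldots,m-1\}^d$ and $\lambda\ge1/e$, the smallest possible dimension is shown to be $(1+o(1))\,\tau\log(\tau m^2)$ as $\tau m^2\to\infty$, where $\tau=d/\log(1/\lambda)$. This value is attained by a cycle reservoir with readouts of polynomial norm, and it cannot be lowered by using a nonlinear reservoir.
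\end{abstract}

\tableofcontents

\section{Introduction}

{\bfi Reservoir computing} \cite{JH,MNM} represents an input/output system by a fixed state-space system, the {\bfi reservoir}, followed by a trained static readout. Linear reservoirs with nonlinear readouts are universal approximators \cite{BC,GO}, even if the connectivity is restricted to cycles \cite{RT,LFT}. Gonon, Grigoryeva, and Ortega \cite{GGO} built a quantitative theory for this architecture around the {\bfi recurrent Barron functionals}. These combine an infinite-dimensional state equation with a readout that is an integral of neurons, in the spirit of \cite{Barron}. They showed that the class contains its $N$-dimensional counterparts $\cC_N$ and can be approximated by them.

This paper asks about the reverse inclusion: {\it when does the infinite-dimensional state space produce a functional that lies in no $\cC_N$?} One would expect this to happen always, since the state can carry infinitely many unrelated linear filters. We show that, for the stable linear state equations used in the main theorems of \cite{GGO}, it happens precisely when the inputs take infinitely many values. For symbolic or quantized inputs finite dimension suffices, and we compute the dimension required.

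The approximation results known to us all use reservoirs that grow with the accuracy or with the length of the input. The bounds in \cite[Theorem~3.7 and Corollary~3.9]{GGO} contain a truncation term $\lambda^{N/d}$. The guarantees for linear recurrences with Barron readouts in \cite{Orvieto} need a dimension proportional to the sequence length for unstructured inputs, and that work expressly sets finite alphabets aside. Topological lower bounds on the state dimension concern real-valued inputs (see, for instance, \cite{Qureshi}), while the dimension bounds for symbolic inputs in \cite{Zubic} concern targets with finitely many states. It is classical that a contraction can store an infinite word in a point of a Cantor set \cite{SS,TD}. This makes every fading memory functional a {\it continuous} function of a finite-dimensional state. Our problem is to obtain a readout with {\it one hidden layer and finite norm}. We shall see that this is more demanding even than Lipschitz continuity.

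To state the results, let $D\subset\R^d$ be bounded, let $p,q\in(1,\infty)$ be conjugate exponents, and let $\sigma(s)=\max(s,0)$. For inputs $\bz\in D^{\Z_-}$ consider
\begin{align}
\bx_t&=A\bx_{t-1}+C\bz_t+\bB,\qquad t\in\Z_-,\label{eq:state}\\
H(\bz)&=\int w\,\sigma(\ba\cdot\bx_{-1}+\bc\cdot\bz_0+b)\,\mu(dw,d\ba,d\bc,db).\label{eq:readout}
\end{align}
Here $\bx_t,\bB\in\ell^q$, the linear maps $A$ and $C$ are bounded, $A$ has spectral radius $\rho(A)<1$, and $\mu$ is a probability measure on $\R\times\ell^p\times\R^d\times\R$ with $I_{\mu,p}:=\int|w|(\|\ba\|_p+\|\bc\|+|b|)\,d\mu<\infty$. We write $\Clin$ for the class of these functionals, $\cC^\lambda$ for the subclass in which the powers $A^k$ have norm $O(\lambda^k)$, and $\cC_N$ for the class obtained with state space $\R^N$.

Our results come in three steps. First, we prove in Theorem~\ref{thm:main} that
\[
\Clin=\bigcup_{N\in\N}\cC_N\quad\text{if and only if}\quad D\text{ is finite}.
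\]
For finite $D$ the reservoir depends only on $D$ and $\lambda$, so the truncation term disappears from the approximation bound. Second, Theorem~\ref{thm:random} shows that the usual randomly generated linear reservoirs have this property. Third, for $D=\{0,\ldots,m-1\}^d$ with $m\ge2$ and for $\lambda\in[1/e,1)$, we put
\begin{equation}\label{eq:tauL}
\tau=\frac{d}{\log(1/\lambda)},\qquad L=\log(\tau m^2),
\end{equation}
and show in Corollary~\ref{cor:sharp} that, with an absolute constant $c$,
\begin{equation}\label{eq:sharp}
\tau(L-23)\ \le\ \min\{N:\cC^\lambda\subset\cC_N\}\ \le\ \tau(L+\log L+c).
\end{equation}
The lower bound holds for any fixed bounded Borel state map, however nonlinear. It also holds for contractive echo state networks that are adapted to the target.

The upper bound is inspired by the harmonic analysis of thin sets, where Fourier algebras of sumsets are compared with tensor products \cite{Varopoulos}. In particular, the quadratic loss in Proposition~\ref{prop:round} parallels the square summability condition in Schneider's isomorphism theorem for symmetric Cantor sets \cite{Schneider}. A time-invariant reservoir contracts at a constant rate, so its losses are not summable, and we pay for them with the fading memory of the target. The lower bound uses the moment method for Gaussian local times \cite{GH} and Clarkson's random sampling technique \cite{Clarkson}. The idea of exploiting the piecewise linearity of the ReLU through geometric partitions comes from \cite{Matousek,Siegel}.

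\section{Recurrent Barron functionals on finite and infinite alphabets}

This section fixes the concept classes and gives an obstruction to finite-dimensional realization on infinite alphabets. It then derives the expansion that we use on finite ones.

\subsection{Notation}

The set $\Z_-$ consists of the nonpositive integers. We call the nonempty bounded set $D\subset\R^d$ the {\bfi alphabet} and write $\mathcal I=D^{\Z_-}$ and $M=\max(1,\sup_{\mathbf u\in D}\|\mathbf u\|_\infty)$. The Euclidean norm is $\|\cdot\|$, operator norms are $\op{\cdot}$, and $\|\nu\|$ is the total variation of a signed measure $\nu$. The constant implied by $\lesssim$ is absolute unless we say otherwise.

\subsection{Definitions and elementary properties}

\begin{definition}
For $\lambda\in(0,1)$, let $\cC^\lambda$ be the set of functionals $H\colon\mathcal I\to\R$ of the form \eqref{eq:state}--\eqref{eq:readout} with $\sup_k\lambda^{-k}\op{A^k}<\infty$, where $\bx_t=\sum_{k\ge0}A^k(C\bz_{t-k}+\bB)$. A {\bfi reservoir} of dimension $N$ is a pair $(A,C)\in\R^{N\times N}\times\R^{N\times d}$ with $\rho(A)<1$, and its state is $\bx_t(\bz)=\sum_{k\ge0}A^kC\bz_{t-k}$. It {\bfi realizes} $H$ if \eqref{eq:readout} holds for this state and some probability measure $\mu$ with $\int|w|(\|\ba\|+\|\bc\|+|b|)\,d\mu<\infty$. It is {\bfi complete} for $\cC^\lambda$ if it realizes every element of $\cC^\lambda$. Finally, $\cC_N$ is the set of functionals realized by some reservoir of dimension $N$.
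\end{definition}

This is the class $\cC_N$ of \cite{GGO} for linear state equations and ReLU readouts. Indeed, a bias $\bB$ can be absorbed into $b$. Also, in finite dimensions the uniqueness of bounded solutions required there forces $\rho(A)<1$, since an eigenvalue of modulus at least one produces a nonzero bounded solution of $\bx_t=A\bx_{t-1}$ on $\Z_-$. Gelfand's formula gives $\Clin=\bigcup_\lambda\cC^\lambda$, and padding with zeros gives $\cC_N\subset\Clin$, as in \cite[Proposition~2.4]{GGO}.

Since $\bx_0=A\bx_{-1}+C\bz_0$, a reservoir realizes every functional of the form
\begin{equation}\label{eq:nu}
H(\bz)=\int\sigma(\ba\cdot\bx_0(\bz)+b)\,\nu(d\ba,db)
\end{equation}
with $\nu$ a compactly supported finite signed measure. Moreover, if two reservoirs are related by $PA=A'P$ and $C'=PC$, then $\bx_t'=P\bx_t$. Hence $(A,C)$ realizes everything that its {\bfi quotient} $(A',C')$ realizes.

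\medskip
\noindent{\bf Normalized realizations.} Take $(A\bx)_i=\lambda x_{i-d}$ for $i>d$ and $(A\bx)_i=0$ otherwise, let $C$ be the inclusion onto the first $d$ coordinates, and let $\bB=0$. Then $\op A=\lambda$ and
\begin{equation}\label{eq:normalized}
\bx_{-1}=(\bz_{-1},\lambda\bz_{-2},\lambda^2\bz_{-3},\ldots).
\end{equation}
This is the normalized realization of \cite[Proposition~3.2]{GGO}. All our counterexamples are finite sums of neurons applied to this state.

\medskip
\noindent{\bf The size of a realization.} Given a realization of $H\in\cC^\lambda$, put $\bh_0=\bc$, $\bh_k=(A^{k-1}C)^*\ba$ for $k\ge1$, and $b'=b+\ba\cdot\sum_kA^k\bB$. Then
\begin{equation}\label{eq:J}
H(\bz)=\int w\,\sigma\Big(b'+\sum_{k\ge0}\bh_k\cdot\bz_{-k}\Big)d\mu,
\qquad
J:=\int|w|\Big(|b'|+\sup_k\lambda^{-k}\|\bh_k\|_1\Big)d\mu<\infty.
\end{equation}
If $\op A\le\lambda$, then $J\le\big(\sqrt d\max(1,\op C/\lambda)+\|\bB\|_q/(1-\lambda)\big)I_{\mu,p}$.

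\subsection{Infinite alphabets}

\begin{proposition}\label{prop:infinite}
If $D$ is infinite, then for every $\lambda\in(0,1)$ there is a linear functional in $\cC^\lambda$ that belongs to no $\cC_N$.
\end{proposition}

\begin{proof}
We may assume that the first coordinate takes infinitely many values on $D$. Let
\[
H(\bz)=\sum_{k\in\{1,2,4,8,\ldots\}}\lambda^{2k}z_{-k,1}.
\]
With the state \eqref{eq:normalized} we have $H=\sigma(\ba\cdot\bx_{-1})-\sigma(-\ba\cdot\bx_{-1})$ for some $\ba\in\ell^1$, so $H\in\cC^\lambda$.

Suppose that an $N$-dimensional reservoir $(A,C)$ realizes $H$. For fixed $\bz_0$, the functional $H$ is then a Lipschitz function of $\bx_{-1}$. Choose $m$ letters of $D$ whose first coordinates are distinct, with smallest gap $\Delta$, and let $n$ be a power of two. To each word $u=(\mathbf u_0,\ldots,\mathbf u_{n-1})$ in these letters associate $\by(u)=\sum_{k<n}A^kC\mathbf u_k$. These points lie in a ball that does not depend on $n$.

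Let $u$ and $u'$ differ in position $k$, and put $l=2n-k$. Form two inputs $\bz,\bz'$ that carry $u,u'$ at the lags $l,\ldots,l+n-1$ and the same fixed letter elsewhere. The only power of two among these lags is $2n$. Therefore
\[
|H(\bz)-H(\bz')|\ge\Delta\lambda^{4n},\qquad \bx_{-1}(\bz)-\bx_{-1}(\bz')=A^{l-1}(\by(u)-\by(u')).
\]
The powers of $A$ are bounded, so the $m^n$ points $\by(u)$ are separated by a constant multiple of $\lambda^{4n}$. Comparing volumes and letting $n\to\infty$ gives $\log m\le4N\log(1/\lambda)$. This is false for large $m$.
\end{proof}

\subsection{Finite alphabets}

Let $D$ be finite. A {\bfi character of length $n$} is a functional $\exp(i\sum_{k<n}\theta_k\cdot\bz_{-k})$ with $\theta_k\in\R^d$. These characters are closed under multiplication and separate the points of the finite set $D^n$, so they span all functions $f$ of $\bz_0,\ldots,\bz_{-n+1}$. Define
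\[
\|f\|_{(n)}=\inf\Big\{\sum_j|c_j|\ :\ f=\sum_jc_j\chi_j\text{ is a finite sum, with characters $\chi_j$ of length }n\Big\}.
\]
This is a submultiplicative norm on a finite-dimensional space, and it dominates the supremum norm. For $n=0$ it is the modulus of a constant. An {\bfi expansion} of $H$ is a pointwise identity $H=\sum_{n\ge0}f_n$ in which $f_n$ depends only on $\bz_0,\ldots,\bz_{-n+1}$. Its {\bfi rate} is $\limsup_n\|f_n\|_{(n)}^{1/n}$.

\begin{proposition}\label{prop:expansion}
Every $H\in\cC^\lambda$ has an expansion with $|f_0|\le J$ and
\[
\|f_{n+1}\|_{(n+1)}\le2MJ\lambda^n\Big(1+\log\frac1{1-\lambda}+n\log\frac1\lambda\Big),\qquad n\ge0.
\]
In particular, the rate of this expansion is at most $\lambda$.
\end{proposition}

\begin{proof}
In \eqref{eq:J}, let $s_n=b'+\sum_{k<n}\bh_k\cdot\bz_{-k}$ and set
\[
f_0=\int w\,\sigma(s_0)\,d\mu,\qquad f_{n+1}=\int w\,\big(\sigma(s_{n+1})-\sigma(s_n)\big)\,d\mu.
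\]
Dominated convergence gives $H=\sum_nf_n$, and clearly $|f_0|\le J$. By convexity of the norm and homogeneity of $\sigma$, it suffices to estimate $\sigma(s_{n+1})-\sigma(s_n)$ when $|b'|+\sup_k\lambda^{-k}\|\bh_k\|_1=1$. In that case all $|s_n|$ are at most $\Sigma:=M/(1-\lambda)$.

The Fourier series of the triangular wave of period $4M$ represents the identity on $[-M,M]$, and its coefficients have absolute sum $M$. Thus $\|\bh_n\cdot\bz_{-n}\|_{(n+1)}\le\eta:=M\lambda^n$. The formula $e^{iv}-1=iv\int_0^1e^{iuv}du$ now yields
\[
\|e^{its_{n+1}}-e^{its_n}\|_{(n+1)}\le\min(2,|t|\eta),\qquad t\in\R.
\]
On $[-\Sigma,\Sigma]$ the function $\sigma$ equals the tent function $\sigma(\Sigma-|s-\Sigma|)$. The latter can be written as $\int g(t)e^{its}dt$ with $|g(t)|\le(2\pi)^{-1}\min(\Sigma^2,4/t^2)$. Splitting the integral at $2/\Sigma$ and $2/\eta$, we obtain
\[
\|\sigma(s_{n+1})-\sigma(s_n)\|_{(n+1)}
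\le\frac1\pi\int_0^\infty\min\Big(\Sigma^2,\frac4{t^2}\Big)\min(2,t\eta)\,dt
=\frac\eta\pi\Big(6+4\log\frac\Sigma\eta\Big)
\le2\eta\Big(1+\log\frac\Sigma\eta\Big).\qedhere
\]
\end{proof}

\section{Realization}

We now convert expansions into readouts. The reservoir is only asked to reveal its {\it current} input up to a small error. We {\bf(a)} remove that error exactly by a trigonometric series, {\bf(b)} iterate along the state equation to write characters of any length as trigonometric series in the state, and {\bf(c)} turn these series into integrals of neurons.

\subsection{Rounding by trigonometric series}

A countable sum $g(\by)=\sum_jc_je^{i\omega_j\cdot\by}$ is said to be of {\bfi type} $(\kappa,\Omega)$ if
\[
\sum_j|c_j|\le\kappa\qquad\text{and}\qquad\sum_j|c_j|\,\|\omega_j\|^2\le\kappa\Omega^2.
\]
We call these two sums its mass and its second moment. A triple $(\delta,\kappa,\Omega)$ of positive numbers is {\bfi admissible} for $D$ if for every $\theta\in\R^d$ there is a series $g$ of type $(\kappa,\Omega)$ such that
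\begin{equation}\label{eq:round}
g(\by)=e^{i\theta\cdot\mathbf u}\qquad\text{whenever }\mathbf u\in D\text{ and }\|\by-\mathbf u\|_\infty\le\delta.
\end{equation}

\begin{proposition}\label{prop:round}
There is an absolute constant $c_0\ge4$ such that the following statements hold.
\begin{description}
\item[(i)] If $D\subset\Z^d$ and $0<\delta\le1/4$, then $(\delta,e^{c_0d\delta^2},\sqrt{c_0d})$ is admissible.
\item[(ii)] If $D$ is any finite set and $\kappa>1$, then $(\delta,\kappa,\Omega)$ is admissible for some $\delta$ and $\Omega$.
\end{description}
\end{proposition}

\begin{proof}
Fix a smooth function $\chi$ that equals one on $[-1,1]$ and is supported in $(-2,2)$.

{\bf(i)} Consider first $d=1$. We may take $\theta\in[0,2\pi)$. The function
\[
\psi(y)=\Big(1-\frac\theta{2\pi}\Big)e^{i\theta y}+\frac\theta{2\pi}e^{i(\theta-2\pi)y}
\]
has mass one and satisfies $\psi(0)=1$, $\psi'(0)=0$, and $\psi(k+y)=e^{i\theta k}\psi(y)$ for $k\in\Z$. Hence $v(s)=(1-\psi(\delta s))\chi(s)$ and its first four derivatives are $O(\delta^2)$, uniformly in $\theta$. Its Fourier transform $\hat v(\omega)=\int v(s)e^{-i\omega s}ds$ therefore obeys $|\hat v(\omega)|\lesssim\delta^2(1+|\omega|)^{-4}$. With $\omega_j=\theta+2\pi j$, Poisson summation gives
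\[
g(y):=\psi(y)+\sum_{k\in\Z}e^{i\theta k}\,v\Big(\frac{y-k}\delta\Big)=\psi(y)+\sum_{j\in\Z}\delta\,\hat v(\delta\omega_j)\,e^{i\omega_jy}.
\]
The first expression shows that \eqref{eq:round} holds. Since $\sum_j\delta(1+\delta|\omega_j|)^{-2}\lesssim1$, the second has mass at most $1+c_0\delta^2$ and second moment at most $c_0$, for a suitable $c_0\ge4$. For general $d$, multiply the series for the $d$ coordinates. The product has mass at most $(1+c_0\delta^2)^d$ and second moment at most $c_0d(1+c_0\delta^2)^{d-1}$.

{\bf(ii)} Let $\varepsilon\in(0,1)$. By compactness of the torus of dimension $|D|$, there is a finite set $\Theta\subset\R^d$ such that every $\theta$ has some $\theta'\in\Theta$ with $|e^{i\theta\cdot\mathbf u}-e^{i\theta'\cdot\mathbf u}|\le\varepsilon$ on $D$. Choose $\delta\le1$ so small that the cubes $\mathbf u+[-2\delta,2\delta]^d$, $\mathbf u\in D$, are disjoint and that $\delta\|\theta'\|_1\le\varepsilon$ on $\Theta$. Then \eqref{eq:round} holds for
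\[
g(\by)=e^{i\theta'\cdot\by}+\sum_{\mathbf u\in D}v_{\mathbf u}\Big(\frac{\by-\mathbf u}\delta\Big),\qquad
v_{\mathbf u}(\mathbf s)=\big(e^{i\theta\cdot\mathbf u}-e^{i\theta'\cdot(\mathbf u+\delta\mathbf s)}\big)\prod_{j=1}^d\chi(s_j).
\]
With constants that depend only on $D$, the derivatives of $v_{\mathbf u}$ of orders $0$ to $d+3$ are $O(\varepsilon)$, and so $|\hat v_{\mathbf u}(\omega)|=O(\varepsilon(1+\|\omega\|)^{-d-3})$. Replace the sum over $\mathbf u$ by its Fourier series on $[-M-2,M+2]^d$. As in {\bf(i)}, that series has mass $O(\varepsilon)$ and second moment $O(\delta^{-2})$. The claim follows by taking $\varepsilon$ small.
\end{proof}

\subsection{Transfer from the inputs to the state}

We say that a reservoir {\bfi reads its input with accuracy $\delta$} if there is $U\in\R^{d\times N}$ such that $\|U\bx_0(\bz)-\bz_0\|_\infty\le\delta$ for all $\bz\in\mathcal I$.

\begin{proposition}\label{prop:transfer}
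Let $D$ be finite and let $(\delta,\kappa,\Omega)$ be admissible. Suppose that $(A,C)$ reads its input with accuracy $\delta$ by means of $U$, and that $A$ is invertible with $\op{A^{-1}}\le1/r$ for some $r\in(0,1)$. Let $R\ge1$ be a bound for $\|\bx_0\|$ on $\mathcal I$. If $H\colon\mathcal I\to\R$ has an expansion with
\[
\Gamma:=\sum_{n\ge0}\|f_n\|_{(n)}\,\kappa^n\big(1+\op U^2\Omega^2n^2r^{-2n}\big)<\infty,
\]
then \eqref{eq:nu} holds with a measure $\nu$ supported in $\{\|\ba\|\le1,\ |b|\le R\}$ and satisfying $\|\nu\|\le6R\,\Gamma$.
\end{proposition}

\begin{proof}
Define $\Omega_0=0$ and $\Omega_{n+1}=\Omega_n/r+\op U\Omega$, so that $\Omega_n\le\op U\Omega nr^{-n}$. We claim that every character of length $n$ equals $g(\bx_0(\bz))$ on all of $\mathcal I$, for some series $g$ of type $(\kappa^n,\Omega_n)$.

This is clear for $n=0$. Suppose that it holds for $n$. Applying it to the input shifted by one step, we can write a character of length $n+1$ as
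\[
e^{i\theta_0\cdot\bz_0}\sum_jc_je^{i\xi_j\cdot\bx_{-1}}
=\sum_jc_j\,e^{i\xi_j'\cdot\bx_0}\,e^{i(\theta_0-C^\top\xi_j')\cdot\bz_0},\qquad \xi_j'=A^{-\top}\xi_j,
\]
where we substituted $\bx_{-1}=A^{-1}(\bx_0-C\bz_0)$. By \eqref{eq:round} with $\by=U\bx_0$, the last exponential equals $\sum_lc_{jl}e^{i\omega_{jl}\cdot U\bx_0}$ for a series of type $(\kappa,\Omega)$. The resulting double series in $\bx_0$ has mass at most $\kappa^{n+1}$, and Minkowski's inequality gives
\[
\Big(\sum_{j,l}|c_jc_{jl}|\,\|\xi_j'+U^\top\omega_{jl}\|^2\Big)^{1/2}\le\kappa^{(n+1)/2}\big(\Omega_n/r+\op U\Omega\big).
\]
This proves the claim.

Now write each $f_n$ as a sum of characters with mass at most $2\|f_n\|_{(n)}$, apply the claim, sum over $n$, and take real parts. We get
\[
H(\bz)=\sum_j|c_j|\cos(\xi_j\cdot\bx_0(\bz)+\varphi_j),\qquad\sum_j|c_j|(1+\|\xi_j\|^2)\le2\Gamma.
\]
The passage to neurons is standard (see \cite{KB}). Write $\xi_j=\|\xi_j\|\ba$ with $\|\ba\|=1$, and let $h(s)=\cos(\|\xi_j\|s+\varphi_j)$. For $s=\ba\cdot\bx_0\in[-R,R]$, Taylor's formula reads
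\[
h(s)=h(-R)\,\sigma(1)+h'(-R)\,\sigma(s+R)+\int_{-R}^Rh''(b)\,\sigma(s-b)\,db.
\]
The corresponding measure has total variation at most $1+\|\xi_j\|+2R\|\xi_j\|^2\le3R(1+\|\xi_j\|^2)$. Summing these measures with the weights $|c_j|$ yields $\nu$.
\end{proof}

\begin{corollary}\label{cor:criterion}
Let $D$ be finite and let $(\delta,\kappa,\Omega)$ be admissible. Suppose that a reservoir reads its input with accuracy $\delta$ and that all eigenvalues $\zeta$ of $A$ satisfy $|\zeta|^2>\lambda\kappa$. Then it realizes every real functional that has an expansion of rate at most $\lambda$. In particular, it is complete for $\cC^\lambda$.
\end{corollary}

\begin{proof}
Choose $r$ with $\sqrt{\lambda\kappa}<r<\min|\zeta|$. In the Euclidean norm $(\sum_{k\ge0}r^{2k}\|A^{-k}\bx\|^2)^{1/2}$ we have $\op{A^{-1}}\le1/r$. After a change of basis Proposition~\ref{prop:transfer} applies, with $\Gamma<\infty$ because $\lambda\kappa r^{-2}<1$. The last assertion follows from Proposition~\ref{prop:expansion}.
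\end{proof}

\subsection{Main realization result}

The {\bfi cycle reservoir} with length $T$ and weight $r\in(0,1)$ is the following variant of the architecture in \cite{RT}. Its state space is $(\R^d)^T$, and
\[
A(\by_1,\ldots,\by_T)=r(\by_T,\by_1,\ldots,\by_{T-1}),\qquad C\mathbf u=(\mathbf u,0,\ldots,0).
\]
The matrix $A/r$ is orthogonal and $C^\top\bx_0=\sum_{j\ge0}r^{jT}\bz_{-jT}$. Thus, with $U=C^\top$, the cycle reservoir reads its input with accuracy $Mr^T/(1-r^T)$.

\begin{theorem}\label{thm:main}
For a nonempty bounded set $D\subset\R^d$ the following statements are equivalent:
\begin{description}
\item[(i)] $D$ is finite.
\item[(ii)] For every $\lambda\in(0,1)$, some reservoir is complete for $\cC^\lambda$.
\item[(iii)] $\Clin=\bigcup_N\cC_N$.
\end{description}
Suppose in addition that $D=\{0,\ldots,m-1\}^d$ with $m\ge2$, that $\lambda\in[1/e,1)$, and that $\tau,L$ are as in \eqref{eq:tauL}. Then there is a cycle reservoir of dimension $N\le\tau(L+\log L+c)$, with $c$ an absolute constant, for which every $H\in\cC^\lambda$ has a representation \eqref{eq:nu} with $\|\ba\|\le1$, $|b|\lesssim m\tau$, and
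\begin{equation}\label{eq:norm}
\|\nu\|\lesssim(m\tau)^6J.
\end{equation}
\end{theorem}

\begin{proof}
Assume {\bf(i)}. Choose $r\in(\sqrt\lambda,1)$ and $\kappa\in(1,r^2/\lambda)$, and take $\delta$ from Proposition~\ref{prop:round}{\bf(ii)}. A sufficiently long cycle with weight $r$ reads its input with accuracy $\delta$, so Corollary~\ref{cor:criterion} gives {\bf(ii)}. Statement {\bf(ii)} implies {\bf(iii)} because $\cC_N\subset\Clin=\bigcup_\lambda\cC^\lambda$. Statement {\bf(iii)} implies {\bf(i)} by Proposition~\ref{prop:infinite}.

For the quantitative part, note that $\tau\ge d\ge1$ and $L\ge\log4$. Set
\begin{equation}\label{eq:parameters}
\varepsilon=\frac1{2L},\qquad r=\lambda^{(1-\varepsilon)/2},\qquad\delta^2=\frac\varepsilon{2c_0\tau},\qquad\kappa=e^{c_0d\delta^2}=\lambda^{-\varepsilon/2}.
\end{equation}
Then $\delta\le1/4$, the triple $(\delta,\kappa,\sqrt{c_0d})$ is admissible, and $\lambda\kappa r^{-2}=\lambda^{\varepsilon/2}<1$. Let $T$ be the least integer with $r^T\le\delta/m$. Since $M=m-1$, the cycle reads its input with accuracy $\delta(m-1)/(m-\delta)\le\delta$. Using $(1-\varepsilon)^{-1}\le1+1/L$, we find
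\[
N=dT\le d+\frac\tau{1-\varepsilon}\log\frac{m^2}{\delta^2}
=d+\frac\tau{1-\varepsilon}\big(L+\log L+\log(4c_0)\big)\le\tau(L+\log L+c).
\]
Finally, we apply Proposition~\ref{prop:transfer} with $\op U=1$ and $R=m\sqrt d/(1-r)\lesssim m\tau$. Proposition~\ref{prop:expansion} and the inequality $(1-\lambda)^{-1}\le2\tau$ give
\[
\Gamma\lesssim mJdL\sum_{n\ge0}(n+1)^3\lambda^{\varepsilon n/2}\lesssim mJdL\Big(\frac{L\tau}d\Big)^4\le mJ\tau^4L^5.
\]
As $L^5\lesssim\tau m^2$, this proves \eqref{eq:norm}.
\end{proof}

The proof also provides a description of the class that does not mention any state space.

\begin{corollary}
If $D$ is finite, then $\Clin$ is the set of real functionals that have an expansion of rate less than one. In particular, $\Clin$ is closed under multiplication.
\end{corollary}

\begin{proof}
One inclusion is Proposition~\ref{prop:expansion}. The other follows from Corollary~\ref{cor:criterion}, applied to a cycle as above. Given expansions $\sum f_k$ and $\sum f_l'$ of rate less than one, their product has the expansion with terms $\sum_{\max(k,l)=n}f_kf_l'$. The norms of these terms are $O(\|f_n\|_{(n)}+\|f_n'\|_{(n)})$.
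\end{proof}

\begin{corollary}\label{cor:approx}
Consider the cycle reservoir in the second part of Theorem~\ref{thm:main}, and let $H\in\cC^\lambda$. There are IID weights $(w_i,\ba_i,b_i)$ such that, for every width $W\in\N$, the functional $\widehat H=W^{-1}\sum_{i=1}^Ww_i\sigma(\ba_i\cdot\bx_0+b_i)$ satisfies
\[
\E\big[|H(\bz)-\widehat H(\bz)|^2\big]^{1/2}\lesssim\frac{(m\tau)^7J}{\sqrt W},\qquad\bz\in\mathcal I.
\]
\end{corollary}

\begin{proof}
We may assume $\nu\ne0$. Draw $(\ba_i,b_i)$ from $|\nu|/\|\nu\|$ and set $w_i=\|\nu\|\frac{d\nu}{d|\nu|}(\ba_i,b_i)$. Each summand has mean $H(\bz)$ and modulus at most $2R\|\nu\|$.
\end{proof}

\begin{remark}
{\bf Curse of dimensionality.} Corollary~\ref{cor:approx} should be compared with \cite[Corollary~3.9]{GGO}. Of the three error terms there, only the Monte Carlo term remains, and the reservoir no longer depends on the accuracy. The constant multiplying $J$ is polynomial in $d$, $m$, and $1/(1-\lambda)$. No assumption on the inverse of a controllability matrix is needed.
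\end{remark}

\begin{remark}
{\bf Implementation.} The readout \eqref{eq:nu} is Lipschitz with constant $\|\nu\|$. By \eqref{eq:norm}, errors in the state are thus amplified only by a polynomial factor. As in \cite[Corollary~3.9]{GGO}, the law of the hidden readout weights depends on $H$. We make no claim about the computational cost of finding these weights.
\end{remark}

\subsection{Randomly generated reservoirs}

The cycle structure is not essential. We show that standard random reservoirs are complete as well.

\begin{theorem}\label{thm:random}
Let $D$ be finite and $\sqrt\lambda<\rho<1$. Let $A=\rho G/\sqrt N$, where the entries of $G\in\R^{N\times N}$ are IID copies of a fixed random variable with mean zero, variance one, and finite fourth moment. Let $C\in\R^{N\times d}$ be independent of $G$, with IID standard normal entries. Then, with probability tending to one as $N\to\infty$, the pair $(A,C)$ is a reservoir that is complete for $\cC^\lambda$.
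\end{theorem}

\begin{proof}
We use two known results. By the circular law \cite{TV}, the empirical eigenvalue distribution of $A$ converges almost surely to the uniform law on the disc of radius $\rho$. By \cite{BY}, $\limsup_N\op{A^k}\le(k+1)\rho^k$ almost surely for each fixed $k$. Choose $k_0$ with $(k_0+1)\rho^{k_0}<1/2$. With probability tending to one we have $\op A\le3$ and $\op{A^{k_0}}\le1/2$. We work on this event, on which $\op{A^k}$ is bounded by a summable sequence that does not depend on $N$.

Fix $r\in(\sqrt\lambda,\rho)$, $\kappa\in(1,r^2/\lambda)$, and an admissible triple $(\delta,\kappa,\Omega)$. The matrix $A$ has small eigenvalues, which we remove by passing to a quotient. Let the columns of $V\in\R^{N\times n}$ be an orthonormal basis of the real spectral subspace of $A^\top$ for the eigenvalues of modulus greater than $r$. Put $A'=V^\top AV$ and $C'=V^\top C$. Then $V^\top A=A'V^\top$, so $(A',C')$ is a quotient of $(A,C)$ and $\op{(A')^k}\le\op{A^k}$. The eigenvalues of $A'$ are those of $A$ with modulus greater than $r$. The circular law therefore gives
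\[
\frac nN\longrightarrow1-\frac{r^2}{\rho^2}>0,\qquad\frac1n\operatorname{tr}\big((A')^k\big)\longrightarrow0\quad\text{for each }k\ge1.
\]
Conditionally on $A$, the matrix $C'$ has IID standard normal entries. Let $U=(C')^\top/n$. Then $U(A')^kC'$ has conditional mean $n^{-1}\operatorname{tr}((A')^k)\,\mathbb I_d$, and each of its entries has conditional variance at most $2\op{A^k}^2/n$. By the uniform summability of $\op{A^k}$,
\[
\op{UC'-\mathbb I_d}+\sum_{k\ge1}\op{U(A')^kC'}\longrightarrow0\quad\text{in probability}.
\]
Hence $(A',C')$ reads its input with accuracy $\delta$ with probability tending to one. It is then complete by Corollary~\ref{cor:criterion}, and so is $(A,C)$.
\end{proof}

For scalar inputs, generic orthogonal reservoirs need asymptotically at most twice the dimension of the cycle.

\begin{proposition}
Let $D=\{0,\ldots,m-1\}$ with $m\ge2$, let $\lambda\in[1/e,1)$, and use the parameters \eqref{eq:parameters}. Suppose that $A/r$ is orthogonal and that $(C|AC|\cdots|A^{N-1}C)$ is invertible. Then $(A,C)$ is complete for $\cC^\lambda$ whenever
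\[
N\ge(1-\varepsilon)^{-2}\,\tau\log(8c_0\tau^2m^2/\varepsilon^2).
\]
The right-hand side is at most $(2+o(1))\tau L$ as $L\to\infty$.
\end{proposition}

\begin{proof}
For $U\in\R^{1\times N}$ we have $\sum_kUA^kC\,w^k=Q(w)/\det(\mathbb I-wA)$, with $Q$ a real polynomial of degree less than $N$. By the invertibility assumption, every such $Q$ occurs. Put $s=r^\varepsilon$ and
\[
E(w)=\frac{\det((r/s)^2\,\mathbb I-wA)}{\det(\mathbb I-wA)}=\sum_{k\ge0}e_kw^k.
\]
Since $E(\infty)=1$, some $U$ has generating function $1-E$. For this $U$ we have $U\bx_0=z_0-\sum_ke_kz_{-k}$. All eigenvalues of $A$ have modulus $r<s$, so $E$ is analytic on $|w|\le1/s$ and $|E|=(r/s)^N$ on the boundary. Parseval's identity, the Cauchy--Schwarz inequality, and $1-s^2\ge\varepsilon/(4\tau)$ give
\[
|U\bx_0-z_0|^2\le\frac{m^2(r/s)^{2N}}{1-s^2}\le\frac{4\tau m^2}\varepsilon\,e^{-(1-\varepsilon)^2N/\tau}\le\delta^2.
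\]
The result follows from Corollary~\ref{cor:criterion}.
\end{proof}

\section{The minimal dimension}

Throughout this section $D=\{0,\ldots,m-1\}^d$ with $m\ge2$, $\lambda\in[1/e,1)$, and $\tau,L$ are given by \eqref{eq:tauL}. We show that the dimension in Theorem~\ref{thm:main} is asymptotically optimal. The idea is to take a random neuron as target and to test it against a function concentrated near its kink. If $N$ is too small, this test function is almost orthogonal to every neuron built on an $N$-dimensional state.

\subsection{Random targets}

We only need inputs with $\bz_0=0$. We list the components of $\bz_{-1},\bz_{-2},\ldots$ as a single sequence $y\in\mathcal Y=\{0,\ldots,m-1\}^{\N}$. Let $\gamma$ be the uniform product measure on $\mathcal Y$, and write $\langle f,F\rangle=\int fF\,d\gamma$. Given $\tau'\in(0,\tau)$ and IID standard normal variables $g_0,g_1,\ldots$, define
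\[
S(y)=g_0+\sum_{j\ge1}g_j\eta^jy_j,\qquad\eta=e^{-1/\tau'}.
\]
Since $\eta^d<\lambda$, almost surely $S=g_0+\ba\cdot\bx_{-1}$ for the state \eqref{eq:normalized} and some $\ba\in\ell^1$. Below, $\E$ and $\P$ refer to the variables $g_j$.

\begin{proposition}\label{prop:characters}
Let $k\in\N$ and suppose that $\alpha:=\tau'\log(m\sqrt k/12)>0$. For all $f\in L^2(\gamma)$ and $|s|\ge1$,
\[
\E\big[|\langle f,e^{isS}\rangle|^{2k}\big]\le m\sqrt k\,\|f\|_{L^2(\gamma)}^{2k}\,|s|^{-\alpha}.
\]
\end{proposition}

\begin{proof}
We first check that a sum of $k$ independent uniform digits takes no value with probability greater than $4/(m\sqrt k)$. This is clear for $k=1$. The characteristic function $\varphi$ of a digit satisfies
\[
|\varphi(\theta)|^2\le1-\frac{(m^2-1)\theta^2}{3\pi^2}\le e^{-m^2\theta^2/(4\pi^2)}\quad\text{for }|\theta|\le\frac\pi m,
\qquad|\varphi(\theta)|\le\frac\pi{m|\theta|}\quad\text{for }|\theta|\le\pi,
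\]
where the first bound uses $1-\cos u\ge2u^2/\pi^2$ on $[-\pi,\pi]$. For $k\ge2$, Fourier inversion thus bounds each probability by $\sqrt{2\pi}/(m\sqrt k)+1/(m(k-1))\le4/(m\sqrt k)$.

For $Y=(y^1,\ldots,y^k)\in\mathcal Y^k$ put $\Sigma_j(Y)=y_j^1+\cdots+y_j^k$. Expanding the power shows that the expectation in the statement is the value at $f^{\otimes k}$ of the Hermitian form on $L^2(\gamma^{\otimes k})$ with the nonnegative symmetric kernel
\[
\prod_{j\ge1}\exp\Big(-\tfrac12s^2\eta^{2j}\big(\Sigma_j(Y)-\Sigma_j(Y')\big)^2\Big).
\]
Integrate this kernel in $Y'$ with $Y$ fixed. The factors are independent and at most one. For $j\le\tau'\log|s|$ we have $|s|\eta^j\ge1$, and the $j$-th factor has integral at most $\frac4{m\sqrt k}\sum_{h\in\Z}e^{-h^2/2}\le\frac{12}{m\sqrt k}$. By Schur's test, the form has norm at most $(12/(m\sqrt k))^{\lfloor\tau'\log|s|\rfloor}\le m\sqrt k\,|s|^{-\alpha}$.
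\end{proof}

The next proposition says that a thin neighborhood of $\{S=0\}$ is unlikely to concentrate on a given small set.

\begin{proposition}\label{prop:local}
Let $1<\bar p<\tau'\log m$ and $l\in\N$. For all nonnegative $\psi\in L^1(\R)$, all Borel sets $G\subset\mathcal Y$, and all $t>0$,
\[
\E\Big[\Big(\int_Gt\,\psi(tS)\,d\gamma\Big)^l\Big]^{1/l}\lesssim\|\psi\|_{L^1}\,\gamma(G)^{1-1/\bar p},
\]
with a constant that depends only on $m,\tau',\bar p$, and $l$.
\end{proposition}

\begin{proof}
Let $v(y)=(1,\eta y_1,\eta^2y_2,\ldots)\in\ell^2$, so that $\E[S(y)S(y')]=v(y)\cdot v(y')$. We claim that
\begin{equation}\label{eq:dist}
\sup_{\dim E\le l}\int\operatorname{dist}(v(y),E)^{-\bar p}\,\gamma(dy)<\infty,
\end{equation}
where $E$ ranges over linear subspaces of $\ell^2$. The map $(u_0,u_1,\ldots)\mapsto(\eta^{-1}u_1,\ldots,\eta^{-j}u_j)$ has norm $\eta^{-j}$. Let $E_j\subset\R^j$ be the image of $E$ under it. If $\operatorname{dist}(v(y),E)<\eta^j/4$, then the lattice point $(y_1,\ldots,y_j)$ is within distance $1/4$ of $E_j$. The orthogonal projections onto $E_j$ of distinct such points are $1/2$-separated and have norm at most $m\sqrt j$. Comparing volumes in $E_j$ gives
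\[
\gamma\big(\operatorname{dist}(v(y),E)<\eta^j/4\big)\le(1+4m\sqrt j)^l\,m^{-j}.
\]
Since $\eta^{-\bar p}<m$, summation over $j$ proves \eqref{eq:dist}.

Given $y^1,\ldots,y^l$, let $\Delta_i$ be the distance from $v(y^i)$ to the span of $v(y^1),\ldots,v(y^{i-1})$. The covariance matrix of $(S(y^1),\ldots,S(y^l))$ has determinant $\prod_i\Delta_i^2$, which is positive almost everywhere by \eqref{eq:dist}. The density of this Gaussian vector is thus at most $\prod_i\Delta_i^{-1}$, and
\[
\E\Big[\prod_{i=1}^lt\,\psi(tS(y^i))\Big]\le\|\psi\|_{L^1}^l\prod_{i=1}^l\Delta_i^{-1}.
\]
Integrate over $G$ in the order $y^l,\ldots,y^1$. By H\"older's inequality and \eqref{eq:dist}, each integration contributes at most a constant times $\gamma(G)^{1-1/\bar p}$.
\end{proof}

\subsection{Discretization of the readouts}

\begin{proposition}\label{prop:cutting}
Let $n=N+1$ and $R\ge1$, let $X\colon\mathcal Y\to[-R,R]^N$ be Borel, and put $\tilde X=(X,1)$. For every integer $K$ above a threshold that depends only on $n$, there are a set $V\subset[-1,1]^n$ and a family $\mathcal G$ of Borel subsets of $\mathcal Y$ with
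\[
|V|\le(4nK)^n,\qquad|\mathcal G|\le(4nK)^{n(n+1)},\qquad\max_{G\in\mathcal G}\gamma(G)\le\frac{\log^2K}K,
\]
and with the following property. For each $\omega\in[-1,1]^n$ there are $G\in\mathcal G$ and a convex combination $f$ of the functions $\sigma(v\cdot\tilde X)$, $v\in V$, such that
\[
|\sigma(\omega\cdot\tilde X)-f|\le\frac{nR}K\,\mathbf 1_G.
\]
\end{proposition}

\begin{proof}
We follow the sampling argument of \cite{Clarkson}. Draw $y^1,\ldots,y^K$ independently from $\gamma$. Consider the hyperplanes $\{\omega\cdot\tilde X(y^j)=0\}$ together with the grid hyperplanes $\{\omega_i=j/K\}$, $|j|\le K$. These are at most $4nK$ hyperplanes, and they cut the cube into closed convex polytopes of $\ell^\infty$-diameter at most $1/K$. Let $V$ be the set of their vertices. Each vertex is the unique common point of some $n$ of the hyperplanes, which gives the bound on $|V|$. For points $v_0,\ldots,v_n$ define
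\[
G(v_0,\ldots,v_n)=\Big\{y:\min_iv_i\cdot\tilde X(y)<0<\max_iv_i\cdot\tilde X(y)\Big\}.
\]

Fix $n+1$ groups of $n$ indices of hyperplanes. Consider the event that each group determines a unique point $v_i$, and that $G(v_0,\ldots,v_n)$ has measure greater than $K^{-1}\log^2K$ but contains no sample point. The points $v_i$ depend on at most $n(n+1)$ of the samples. Conditioning on those shows that the event has probability at most $(1-K^{-1}\log^2K)^{K-n(n+1)}$. There are at most $(4nK)^{n(n+1)}$ choices of indices. For large $K$ we can therefore fix a sample for which none of these events occurs.

Let $\mathcal G$ consist of the sets $G(v_0,\ldots,v_n)$ in which the $v_i$ are vertices of a common polytope. Such vertices lie on the same closed side of each sampled hyperplane. So these sets contain no sample point, and their measure is at most $K^{-1}\log^2K$.

By Carath\'eodory's theorem, any $\omega$ in the cube is a convex combination $\sum_{i=0}^np_iv_i$ of vertices of a polytope containing it. Take $f=\sum_ip_i\sigma(v_i\cdot\tilde X)$. Outside $G(v_0,\ldots,v_n)$ we have $f=\sigma(\omega\cdot\tilde X)$, because $\sigma$ is linear on each closed half-line. Inside, the difference is at most $nR/K$, because $\|\omega-v_i\|_\infty\le1/K$.
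\end{proof}

\subsection{Main lower bound}

The following notion allows the reservoir to be nonlinear and to depend on the target.

\begin{definition}
A set $\mathcal F$ of Borel maps $\mathcal I\to\R^N$ is {\bfi finitely parametrized} if there is $P\ge0$ such that $\mathcal F$ is a countable union of uniformly bounded families $\mathcal F_j$, each of which has $\varepsilon$-nets in the supremum norm of cardinality $O(\varepsilon^{-P})$ as $\varepsilon\to0$.
\end{definition}

Any single bounded Borel map forms such a set. So do the state maps $\bz\mapsto\bx_{-1}(\bz)$ of all $N$-dimensional linear reservoirs. Indeed, let $\mathcal F_j$ be given by the conditions $\op C\le j$ and $\op{A^k}\le j(1-1/j)^k$ for all $k$. On this set the state is bounded and Lipschitz in $(A,C)$, since $A^k-\tilde A^k=\sum_{i<k}A^i(A-\tilde A)\tilde A^{k-1-i}$. A third example is the set of state maps of all echo state networks $\bx_t=\sigma_1(A\bx_{t-1}+C\bz_t+\bB)$ with a given activation of Lipschitz constant $L_{\sigma_1}>0$ and with $L_{\sigma_1}\op A<1$. Here one uses the pieces $L_{\sigma_1}\op A\le1-1/j$, $\op C\le j$, $\|\bB\|\le j$.

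\begin{theorem}\label{thm:lower}
Let $N<\tau(L-23)$, and let $\mathcal F$ be a finitely parametrized set of maps $\mathcal I\to\R^N$. Then there is $H\in\cC^\lambda$, given by finitely many neurons applied to the state \eqref{eq:normalized}, that has no representation
\begin{equation}\label{eq:general}
H(\bz)=\int w\,\sigma(\ba\cdot X(\bz)+\bc\cdot\bz_0+b)\,d\mu,\qquad\int|w|(\|\ba\|+\|\bc\|+|b|)\,d\mu<\infty,
\end{equation}
with $X\in\mathcal F$.
\end{theorem}

\begin{proof}
{\bf Choice of the parameters.} Put $n=N+1$ and $k=\lceil\tau\rceil\le2\tau$. The hypothesis implies $L>23$. Also $L/(2\log m)\le1+\log\tau\le\tau$, so that $\tau\log m>1$. We have $\tau\log(m\sqrt k/12)-4k\ge\frac\tau2(L-21)$, and consequently
\[
\Big(2-\frac1{\tau\log m}\Big)\Big(\tau\log\frac{m\sqrt k}{12}-4k\Big)\ge\tau(L-21)-\frac L{2\log m}\ge\tau(L-22)>n.
\]
By continuity we can choose $\tau'<\tau$, $\bar p\in(1,\tau'\log m)$, and $\beta>0$ such that, with $\alpha=\tau'\log(m\sqrt k/12)$,
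\begin{equation}\label{eq:beta}
\beta n<\alpha-4k\qquad\text{and}\qquad\beta(2-1/\bar p)>1.
\end{equation}
In the rest of the proof, implied constants may depend on these parameters but not on the scale $t\ge1$.

\medskip
\noindent{\bf Test functions.} Let $\Phi(u)=\int h(s)e^{isu}ds$, where $h$ is a smooth even probability density supported in $\{1\le|s|\le2\}$. Then $\phi=\Phi''$ is a real Schwartz function with $\int\sigma\phi=\Phi(0)=1$. Define
\[
F_t=t^2\phi(tS)=-t^2\int s^2h(s)\,e^{istS}\,ds.
\]
Proposition~\ref{prop:characters} and Minkowski's inequality give, for deterministic $f\in L^2(\gamma)$,
\begin{equation}\label{eq:test}
\E\big[|\langle f,F_t\rangle|^{2k}\big]\lesssim\|f\|_{L^2(\gamma)}^{2k}\,t^{4k-\alpha}.
\end{equation}
On the other hand, $F_t$ correlates with $\sigma(S)$. Put $Z_t=\langle\sigma(S),F_t\rangle=\int t\,(\sigma\phi)(tS)\,d\gamma$, and let $p_y$ be the density of $S(y)$, a centered normal density with variance at least one. By dominated convergence,
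\[
\E[Z_t]=\iint(\sigma\phi)(u)\,p_y(u/t)\,du\,\gamma(dy)\longrightarrow\int p_y(0)\,\gamma(dy)>0\qquad\text{as }t\to\infty.
\]
Proposition~\ref{prop:local} with $\psi=|\sigma\phi|$ shows that $\E[Z_t^2]$ is bounded. By the Paley--Zygmund inequality there is $c_1>0$ such that
\begin{equation}\label{eq:PZ}
\P(Z_t\ge c_1)\ge c_1\qquad\text{for all large }t.
\end{equation}

\medskip
\noindent{\bf A single state map.} For Borel $X\colon\mathcal Y\to[-R,R]^N$ and bounded $F$, define
\[
\|F\|_X=\sup_{\omega\in[-1,1]^n}|\langle\sigma(\omega\cdot\tilde X),F\rangle|.
\]
For large $t$, Proposition~\ref{prop:cutting} with $K=\lceil t^\beta\rceil$ yields
\[
\|F_t\|_X\le\max_{v\in V}|\langle\sigma(v\cdot\tilde X),F_t\rangle|+\frac{nRt}K\max_{G\in\mathcal G}\int_Gt\,|\phi(tS)|\,d\gamma,
\]
where $V$ and $\mathcal G$ do not depend on $S$. Bound the two maxima by the $\ell^{2k}$-norm and the $\ell^l$-norm, respectively. Then \eqref{eq:test} and Proposition~\ref{prop:local} give
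\[
\E\big[\|F_t\|_X\big]\lesssim\big(K^nt^{4k-\alpha}\big)^{1/(2k)}+\frac tK\,K^{n(n+1)/l}\Big(\frac{\log^2K}K\Big)^{1-1/\bar p},
\]
with a constant that depends on $l$ and $R$ but not otherwise on $X$. By \eqref{eq:beta}, we can fix $l$ so large that both terms are $O(t^{-2\varepsilon})$, for some $\varepsilon>0$ that does not depend on $R$. Markov's inequality gives
\begin{equation}\label{eq:single}
\P\big(\|F_t\|_X>t^{-\varepsilon}\big)\lesssim t^{-\varepsilon}.
\end{equation}

\medskip
\noindent{\bf All state maps.} Fix an integer $I>3P/\varepsilon$. Let $S^1,\ldots,S^I$ be independent copies of $S$, with test functions $F_t^1,\ldots,F_t^I$. For a fixed piece $\mathcal F_j$, choose a $t^{-3}$-net in it with $O(t^{3P})$ elements. By independence and \eqref{eq:single}, the probability that some $X$ in the net satisfies $\min_i\|F_t^i\|_X>t^{-\varepsilon}$ is $O(t^{3P-I\varepsilon})$. Moving $X$ by $t^{-3}$ changes $\|F_t^i\|_X$ by $O(t^{-1})$, because $|F_t^i|\lesssim t^2$. From now on let $t\to\infty$ along the powers of two. Applying the Borel--Cantelli lemma to each of the countably many pieces, we find that almost surely
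\begin{equation}\label{eq:all}
\min_{i\le I}\|F_t^i\|_X\longrightarrow0\qquad\text{for every }X\in\mathcal F.
\end{equation}

\medskip
\noindent{\bf Conclusion.} The random functional $H=\sum_{j\le I}\sigma(S^j)$ lies in $\cC^\lambda$ almost surely. Suppose that almost surely it has a representation \eqref{eq:general}, where $X$ and $\mu$ may depend on the outcome. By homogeneity of $\sigma$, we then have $|\langle H,F\rangle|\le\|F\|_X\int|w|(\|\ba\|+|b|)\,d\mu$ for all bounded $F$. Hence \eqref{eq:all} implies that $\min_i|\langle H,F_t^i\rangle|\to0$ almost surely.

However, for $j\ne i$ the term $\langle\sigma(S^j),F_t^i\rangle$ tends to zero in probability, by \eqref{eq:test} applied conditionally on $S^j$ and because $\alpha>4k$. The diagonal terms $\langle\sigma(S^i),F_t^i\rangle$ are independent copies of $Z_t$. By \eqref{eq:PZ},
\[
\liminf_{t\to\infty}\P\Big(\min_i\langle H,F_t^i\rangle\ge c_1/2\Big)\ge c_1^I>0.
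\]
This contradiction shows that some outcome $H\in\cC^\lambda$ has no representation \eqref{eq:general}.
\end{proof}

\begin{corollary}\label{cor:sharp}
The least $N$ with $\cC^\lambda\subset\cC_N$ satisfies \eqref{eq:sharp}. It therefore equals $(1+o(1))\,\tau\log(\tau m^2)$ as $\tau m^2\to\infty$, uniformly in $d\ge1$, $m\ge2$, and $\lambda\in[1/e,1)$. The same bounds hold for the least $N$ such that one bounded Borel map $X\colon\mathcal I\to\R^N$ represents all of $\cC^\lambda$ through \eqref{eq:general}.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives both upper bounds. For the lower bounds, apply Theorem~\ref{thm:lower} to the state maps of all $N$-dimensional linear reservoirs and to $\mathcal F=\{X\}$, respectively.
\end{proof}

\begin{remark}
{\bf Storing versus reading.} Consider the cycle with weight $\lambda$ and the least length $T$ such that $\lambda^T\le1/(2m)$. Its dimension is at most $\tau\log(2m)+d$, and the first block of $\bx_t$ lies in $\bz_t+[0,1/2]^d$. If two inputs first differ at lag $k$, their states $\bx_0$ are therefore at least $\lambda^k/2$ apart, while the values of any $H\in\cC^\lambda$ differ by $O(\lambda^k)$. So every $H\in\cC^\lambda$ is a Lipschitz function of this state. For binary inputs, Lipschitz readouts thus need dimension $O(\tau)$, whereas Barron readouts need $(1+o(1))\tau\log\tau$.
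\end{remark}

\section{Conclusions}

We have determined when recurrent Barron functionals with stable linear state equations and ReLU readouts need an infinite-dimensional state space: some of them do precisely when the input alphabet is infinite. On a finite alphabet, a fixed cycle reservoir or a large random one realizes exactly all functionals with a given forgetting rate, and only the readout has to grow as the accuracy increases. On the alphabet $\{0,\ldots,m-1\}^d$ the optimal dimension is asymptotic to $\tau\log(\tau m^2)$, and nonlinear reservoirs do not lower it.

Three questions remain open. The second-order terms in \eqref{eq:sharp} differ by a factor of order $\log L$. We have shown that the condition $\rho>\sqrt\lambda$ in Theorem~\ref{thm:random} is sufficient, but not that it is necessary. Finally, the definition in \cite{GGO} also allows targets whose state equation is nonlinear or has $\rho(A)\ge1$, and our realization results do not cover them.

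\end{document}
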